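# When is generalized least squares optimal for the thickness of heavy tails?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Pareto data, Hill's estimator is both the best linear and the uniformly minimum variance unbiased estimator of tail thickness based on the $r$ largest order statistics. We determine what remains true for an arbitrary set of at least two ranks. Generalized least squares has uniformly minimum variance exactly when the ranks are consecutive or form a pair $\{j,j+2\}$. In every other case no unbiased estimator has this property, yet least squares stays within a factor $\pi^2/6$ of every unbiased competitor. We also prove a converse. Among smooth log-location-scale families with support unbounded above and a mild moment condition, only the Pareto admits a uniformly minimum variance unbiased estimator of thickness based on the $r$ largest of $n$ observations, $3\le r<n$.

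*Keywords:* Least-squares; Heavy tails; Order statistics; Unbiased estimation; Multiple censoring; Characterization

## 1. Introduction

The thickness of a power law tail $P(X>x)=Cx^{-\alpha}$ is measured by $\sigma=\alpha^{-1}$. For a Pareto variable we have

$$\ln X=\mu+\sigma Z,\qquad \mu\in\mathbb R,\quad\sigma>0,\tag{1.1}$$

with $Z$ unit exponential and $\mu=\alpha^{-1}\ln C$. Other choices of $Z$ give other heavy tailed models, such as the Fréchet and the log-logistic. Let $Y_1\ge\dots\ge Y_n$ be the ordered logarithms of a random sample, so that rank 1 is the largest. The estimator of Hill (1975) for $\sigma$ is

$$\frac1{r-1}\sum_{j=1}^{r-1}(Y_j-Y_r).\tag{1.2}$$

Aban and Meerschaert (2004) showed that, for Pareto data, (1.2) is the generalized least-squares or best linear unbiased estimator (BLUE) based on $Y_1,\dots,Y_r$. They also showed that the BLUEs of $\mu$ and $\sigma$ are uniformly minimum variance unbiased estimators (UMVUE).

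Often other ranks must be used, because some extremes are corrupted or only selected ones are reported. Bhattacharya et al. (2017) found the BLUE when the largest observations are discarded, and showed that its variance is nearly minimal. That scheme is the doubly censored exponential sample of life testing. For arbitrary ranks the BLUE is also known; see Kulldorff (1963) and Balasubramanian and Balakrishnan (1992). The existence of UMVUEs for complete samples from location and location-scale families was studied by Bondesson (1975) and Kagan and Malinovsky (2013). We know of no earlier result that decides existence for ranks with gaps, or that compares the BLUE with all unbiased estimators uniformly over the choice of ranks.

In this paper, we settle existence and give such a comparison for Pareto data and every set $J$ of at least two ranks. Throughout, an *estimator* is a Borel function of $(Y_j:j\in J)$ with finite variance at all parameter values. We show that the BLUE is a UMVUE if and only if $J$ consists of consecutive integers or $J=\{j,j+2\}$, and that otherwise neither $\mu$ nor $\sigma$ has a UMVUE (Theorem 3.1). For every $J$, however, the variance of the BLUE of $\sigma$ is at most $\pi^2/6$ times that of any unbiased estimator (Theorem 4.1).

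We then let $Z$ in (1.1) have any smooth density that is positive on an interval $(A,\infty)$, vanishes elsewhere, and has an exponential moment. If a UMVUE of $\sigma$ based on the $r$ largest order statistics exists, where $3\le r<n$, then the data must be Pareto. For any five or more ranks not including both $1$ and $n$, existence forces both the Pareto law and consecutive ranks (Theorem 5.1).

## 2. Best linear unbiased estimator

In this section, we recall the BLUE for arbitrary ranks and show when a nonlinear estimator improves on it. The data are Pareto in Sections 2–4. Let $J=\{j_0<\dots<j_k\}\subset\{1,\dots,n\}$ with $k\ge1$, and call $J$ a *run* if its elements are consecutive. The observations are equivalent to

$$B=Y_{j_k},\qquad D=(D_1,\dots,D_k),\qquad D_l=Y_{j_{l-1}}-Y_{j_l}.$$

Write $R=\sum_lD_l$, $\Theta=D/R$ and $N=j_k-j_0$. For $1\le l\le k$ let $H_l=\{j_{l-1},\dots,j_l-1\}$, which has $n_l=j_l-j_{l-1}$ elements, and define

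$$m_l=\sum_{j\in H_l}\frac1j,\qquad v_l=\sum_{j\in H_l}\frac1{j^2},\qquad m_0=\sum_{j=j_k}^n\frac1j,\qquad K=\sum_{l=1}^k\frac{m_l^2}{v_l}.$$

**Lemma 2.1.** *There are independent unit exponential variables $E_j$ such that*

$$B=\mu+\sigma\sum_{j=j_k}^nE_j/j,\qquad D_l=\sigma\sum_{j\in H_l}E_j/j .$$

*The density of $D/\sigma$ is*

$$f(d)=\mathrm{const}\prod_{l=1}^ke^{-j_{l-1}d_l}(1-e^{-d_l})^{n_l-1}=\sum_{\mathbf i\in H_1\times\dots\times H_k}c_{\mathbf i}\,e^{-\mathbf i\cdot d},\tag{2.1}$$

*where every $c_{\mathbf i}\neq0$, and*

$$\lambda^kf(\lambda d)\le\lambda^Nf(d)\qquad\text{for }\lambda\ge1.\tag{2.2}$$

**Proof.** The first assertion is the representation of Rényi (1953). Each $e^{-D_l/\sigma}$ is a ratio of uniform order statistics and has the Beta$(j_{l-1},n_l)$ law. This and the binomial theorem give (2.1). For (2.2), use $1-e^{-\lambda w}\le\lambda(1-e^{-w})$. □

The next formula is the known one (Kulldorff, 1963; Balasubramanian and Balakrishnan, 1992).

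**Lemma 2.2.** *The BLUEs of $\sigma$ and $\mu$ are*

$$\hat\sigma=\frac1K\sum_{l=1}^k\frac{m_l}{v_l}D_l,\qquad \hat\mu=B-m_0\hat\sigma,$$

*and $\operatorname{Var}\hat\sigma=\sigma^2/K$. For $J=\{1,\dots,r\}$, $\hat\sigma$ equals (1.2).*

**Proof.** Unbiasedness forces the coefficient of $B$ to be $0$ for $\sigma$ and $1$ for $\mu$. The $D_l$ are independent of each other and of $B$, with means $m_l\sigma$ and variances $v_l\sigma^2$. Apply the Cauchy–Schwarz inequality. □

The construction of Pitman (1939) supplies a competitor in closed form. Put

$$Q_s(d)=\int_0^\infty\lambda^{s-1}f(\lambda d)\,\mathrm d\lambda=\Gamma(s)\sum_{\mathbf i}c_{\mathbf i}(\mathbf i\cdot d)^{-s},\qquad T_*=\frac{Q_{k+1}(D)}{Q_{k+2}(D)},$$

and let $\omega$ be the mean of $T_*$ at $\sigma=1$.

**Theorem 2.3.** *If $k\ge2$ and $J$ is not a run, then $\tilde\sigma=T_*/\omega$ is unbiased for $\sigma$, and $\operatorname{Var}\tilde\sigma<\operatorname{Var}\hat\sigma$ at every parameter value.*

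**Proof.** Both estimators are homogeneous of degree one in $D$, so take $\sigma=1$. Given $\Theta=w$, the density of $R$ is proportional to $\rho^{k-1}f(\rho w)$. Hence $T_*=R\,E(R|\Theta)/E(R^2|\Theta)$. Conditioning on $\Theta$ gives $ET_*^2=\omega\le1$ and $E\hat\sigma T_*=1$, so that

$$\operatorname{Var}\hat\sigma-\operatorname{Var}\tilde\sigma=E(\hat\sigma-\tilde\sigma)^2 .$$

If this vanished, then $\omega\hat\sigma(d)Q_{k+2}(d)=Q_{k+1}(d)$ as rational functions. Suppose an index $\mathbf i$ is proportional to no other index. Comparing poles of order $k+2$ shows that the linear form $\hat\sigma$ vanishes on the hyperplane $\mathbf i\cdot d=0$.

Choose $l$ with $n_l\ge2$, and $l'\ne l$. Any index minimizing $i_l/i_{l'}$ is proportional to no other, since the minimum determines both $i_l$ and $i_{l'}$. The same holds for a maximizing index, and the two ratios differ. Thus $\hat\sigma$ vanishes on two different hyperplanes, which is impossible. □

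**Remark 2.4.** For $J=\{1,2,4\}$ we have $\hat\sigma=(13D_1+30D_2)/38$. The better estimator $\tilde\sigma$ is a multiple of $(x^{-3}-y^{-3})/(x^{-4}-y^{-4})$, where $x=D_1+2D_2$ and $y=D_1+3D_2$.

## 3. Uniformly minimum variance unbiased estimator

In this section, we find all sets of ranks for which a UMVUE of $\mu$ or $\sigma$ exists. Call an estimator *null* if its mean is zero at all parameter values. An estimator is the UMVUE of its mean if and only if it is uncorrelated with every null estimator at every parameter value (Lehmann and Casella, 1998, Chapter 2, Theorem 1.7). It is then unique almost everywhere.

**Theorem 3.1.** *For Pareto data and any set $J$ of at least two ranks, the following are equivalent:*

(a) *$\hat\mu$ and $\hat\sigma$ are UMVUEs;*

(b) *at least one of $\mu$ and $\sigma$ has a UMVUE;*

(c) *$J$ is a run, or $J=\{j,j+2\}$ for some $j$.*

*Moreover, if $k\ge2$ and $J$ is not a run, then every UMVUE is a function of $B$ alone. In that case neither $C$ nor any nonconstant function of $\alpha$ has a UMVUE.*

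We need two lemmas.

**Lemma 3.2.** (i) *For fixed $\sigma$, the statistic $B$ is complete for $\mu$.*

(ii) *Suppose the mean of an estimator $\delta(B,D)$ is a continuous function $\theta(\sigma)$ of $\sigma$ alone. Then for almost every $x$ we have $E_\sigma\delta(x,D)^2<\infty$ and $E_\sigma\delta(x,D)=\theta(\sigma)$ for all $\sigma$.*

**Proof.** (i) Let $S$ be a finite sum of independent exponential variables. Suppose that $h(\mu+S)$ is integrable with mean zero for almost every $\mu$. Write $S=S'+cE$ with $E$ unit exponential, and put $h_1(y)=Eh(y+S')$. Then $\int_\mu^\infty h_1(y)e^{-y/c}\,\mathrm dy=0$ for almost every $\mu$, and so for all $\mu$. Hence $h_1=0$ a.e. Removing the summands one at a time gives $h=0$ a.e.

(ii) For a fixed $\sigma$, the assertions hold for almost every $x$ by Fubini's theorem and (i). They therefore hold for all rational $\sigma$ outside a single null set. By (2.2) and dominated convergence they extend to all $\sigma$. □

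**Lemma 3.3.** *A UMVUE of $\sigma$ equals $R\,\tau(\Theta)$ a.e. for some Borel function $\tau$. A UMVUE of $\mu$ equals $B+R\,\tau(\Theta)$ a.e. for some Borel $\tau$. This holds in any model (1.1) in which $Z$ has a density that is positive on some interval $(A,\infty)$.*

**Proof.** The common null sets of the laws of $(B,D)$ are the Lebesgue null sets of $\Omega=\mathbb R\times(0,\infty)^k$. If $\delta$ is a UMVUE of $\sigma$, then so is $\delta(\lambda B+c,\lambda D)/\lambda$ for all $\lambda>0$ and $c\in\mathbb R$. The two therefore agree a.e. For fixed $(x,\rho)$, the map $(\lambda,c)\mapsto(\lambda x+c,\lambda\rho)$ is a diffeomorphism onto $\mathbb R\times(0,\infty)$. By Fubini's theorem, for almost every $w$ the function $\delta(x,\rho w)/\rho$ is a.e. constant in $(x,\rho)$. For $\mu$, the same argument applies to $(\delta(x,\rho w)-x)/\rho$. □

**Proof of Theorem 3.1.** Clearly (a) implies (b). We prove (a) in the two cases listed in (c), and disprove (b) in the other two cases.

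*Case 1: $J$ is a run.* The $D_l$ are independent exponentials, and $\hat\sigma$ is complete and sufficient for $\sigma$ in the model for $D$. If $U$ is null, Lemma 3.2(ii) gives $E(U\,|\,B,\hat\sigma)=0$. Hence (a) holds.

*Case 2: $J=\{j,j+2\}$.* We show that every null estimator $U$ vanishes a.e., which implies (a). By Lemma 3.2(ii), for almost every $x$ the function $u=U(x,\cdot)$ satisfies, for all $\lambda>0$,

$$\int_0^\infty u(w)^2we^{-\lambda w}\,\mathrm dw<\infty,\qquad\int_0^\infty u(w)\big(e^{-j\lambda w}-e^{-(j+1)\lambda w}\big)\,\mathrm dw=0 .$$

Put $M(\lambda)=\lambda\int_0^\infty wu(w)e^{-\lambda w}\,\mathrm dw$. Differentiating the second relation gives $M(j\lambda)=M((j+1)\lambda)$, so $M$ is periodic in $\ln\lambda$. By the Cauchy–Schwarz inequality,

$$M(\lambda)^2\le\int_0^\infty u(w)^2we^{-\lambda w}\,\mathrm dw\to0\qquad(\lambda\to\infty).$$

Thus $M\equiv0$, and $u=0$ a.e. by uniqueness of Laplace transforms.

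*Case 3: $k=1$ and $n_1\ge3$.* Let $F(z)=\sum_{j\in H_1}c_jj^{-z}$, with the coefficients of (2.1). Then

$$E\,D^{z-1}=\sigma^{z-1}\Gamma(z)F(z)\tag{3.1}$$

for $\operatorname{Re}z>0$. Since $f(w)=O(w^{n_1-1})$ at zero, (3.1) extends analytically to nonreal $z$ with $\operatorname{Re}z>1-n_1$. Also $D^{z-1}$ is square integrable if $\operatorname{Re}z>1-n_1/2$, and in particular if $\operatorname{Re}z>-1/2$.

We have $F(0)=f(0)=0$. By Dirichlet's approximation theorem there are $t_m\to\infty$ with $j^{-\mathrm it_m}\to1$ for all $j\in H_1$. Then $F(z+\mathrm it_m)\to F(z)$ locally uniformly, so Hurwitz's theorem gives a nonreal zero of $F$ with real part greater than $-1/2$. There are no zeros with large real part, because the first term of $F$ dominates there. After adding a nonnegative integer, we obtain a nonreal $z$ with

$$\operatorname{Re}z>-1/2,\qquad F(z)=0,\qquad F(z+1)\ne0 .$$

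By (3.1), the real and imaginary parts of $D^{z-1}$ are null estimators, and at least one is correlated with $D$ when $\sigma=1$. Both are independent of $B$. Hence neither $\hat\sigma$ nor $\hat\mu$ is a UMVUE, and by Lemma 3.3 there are no other candidates.

*Case 4: $k\ge2$ and $J$ is not a run.* Choose $l$ with $n_l\ge2$, and any $l'\ne l$. Write $s=d_l$, $t=d_{l'}$, $a=\min H_l$, $b=\min H_{l'}$ and $\lambda=1/\sigma$. The density of $(B,D)$ at $(x,d)\in\Omega$ has the form

$$q_{\mu,\lambda}\sum_{i\in H_l,\ j\in H_{l'}}c_{ij}\,e^{-\lambda(is+jt)},\qquad c_{ij}\ne0,$$

where $q_{\mu,\lambda}$ does not involve $s$ or $t$, and is smooth and positive for $x>\mu$. Let $\mathcal R$ be the set of distinct ratios $i/j$, and put

$$\mathcal L=\prod_{\rho\in\mathcal R}(\partial_s-\rho\,\partial_t).$$

This operator annihilates the density at every parameter value. Integration by parts shows that $\mathcal L\varphi$ is a null estimator for each $\varphi\in C_c^\infty(\Omega)$.

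Let $\delta$ be any UMVUE; it is locally integrable on $\Omega$. Given $\varphi$, choose $\mu$ below all values of $x$ in its support, and apply the covariance criterion to $\mathcal L(\varphi/q_{\mu,\lambda})$. This shows that, in the sense of distributions on $\Omega$,

$$\sum_{i,j}c_{ij}\,e^{-\lambda(is+jt)}\,\mathcal L_{ij}(\lambda)\delta=0\qquad\text{for all }\lambda>0,\tag{3.2}$$

where $\mathcal L_{ij}(\lambda)=\prod_{\rho\in\mathcal R}\{\partial_s-\rho\partial_t-\lambda(i-\rho j)\}$. As a polynomial in $\lambda$, the operator $\mathcal L_{ij}(\lambda)$ has leading coefficient a nonzero multiple of $\partial_s-(i/j)\partial_t$.

Multiply (3.2) by $e^{\lambda(as+bt)}$, apply it to a fixed test function, and let $\lambda\to\infty$. The terms with $(i,j)\ne(a,b)$ are exponentially small. The remaining term is a polynomial in $\lambda$, so it vanishes identically. Consequently this term drops out of (3.2), and

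$$\big(\partial_s-\tfrac ab\,\partial_t\big)\delta=0\quad\text{on }\Omega.\tag{3.3}$$

On the region $s<t$, the strictly smallest remaining exponent is $(a+1)s+bt$. The same argument gives $(\partial_s-\frac{a+1}b\partial_t)\delta=0$ there. Together with (3.3), this shows that $\delta$ does not depend on $(s,t)$ in that region. By (3.3), $\delta$ depends on $(s,t)$ only through $as+bt$ on all of $\Omega$, and every level segment of $as+bt$ meets the region $s<t$. So $\delta$ does not depend on $(s,t)$ at all. Since $l'$ was arbitrary, $\delta$ is a function of $B$.

For each fixed $\sigma$, Lemma 3.2(i) identifies the only functions of $B$ that are unbiased for $\theta(\sigma)$, for $\mu$ and for $C=e^{\mu/\sigma}$. They are the constant $\theta(\sigma)$, the function $B-m_0\sigma$, and a multiple of $e^{B/\sigma}$. If $\theta$ is not constant, each of these varies with $\sigma$. Hence none of these parameters has a UMVUE. □

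**Remark 3.4.** Case 1 contains Theorem 3.1 of Aban and Meerschaert (2004), and we claim no novelty for it. Case 2 does not follow from the Lehmann–Scheffé theorem, because that model is not complete. Indeed, (3.1) also holds for $n_1=2$, and shows that $D^{-1}\sin\{2\pi\ln D/\ln(1+1/j)\}$ is integrable with mean zero. Its variance is infinite.

**Remark 3.5.** The link between UMVUEs and zeros of a transform, used in Case 3, appears in Bondesson (1975). The use of differential operators to produce null estimators, as in Case 4, goes back to work on exponential families by Wijsman (1958) and Kagan and Palamodov (1967).

## 4. Efficiency of the least-squares estimator

In Section 3, we saw that gaps almost always destroy exact optimality. We now bound the loss, uniformly in the sample size and the ranks. Let $\zeta_a=\sum_{j\ge a}j^{-2}$.

**Theorem 4.1.** *Suppose that the data are Pareto and $J$ is not a run. Let $j_*$ be the smallest $j\in J$ with $j+1\notin J$. For every unbiased estimator $\delta$ of $\sigma$, at every parameter value,*

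$$\operatorname{Var}\hat\sigma\ \le\ \min\Big\{j_*\zeta_{j_*},\ 1+\frac{(2+\ln j_k)^2}{2k}\Big\}\operatorname{Var}\delta\ \le\ \frac{\pi^2}6\operatorname{Var}\delta .$$

Let $I_l/\sigma^2$ be the Fisher information about $\sigma$ in $D_l$. Information in order statistics has been studied by Park (1996), among others. The following bound is what we need.

**Lemma 4.2.** *If $H_l=\{a,\dots,c\}$, then*

$$I_l\le\frac{ac\,m_l^2}{n_l}\le a\zeta_a\frac{m_l^2}{v_l},\qquad I_l-\frac{m_l^2}{v_l}\le\frac{m_l(1+m_l)}2 .\tag{4.1}$$

*The constant $a\zeta_a$ decreases in $a$.*

**Proof.** Put $W=D_l/\sigma$. Differentiating the log-likelihood twice gives

$$I_l=1+(n_l-1)\,E\frac{W^2e^{-W}}{(1-e^{-W})^2}.$$

The fraction is at most one, so $I_l\le n_l$. This proves the first inequality for $n_l=1$, and also for $n_l=2$ because $(1/a+1/c)^2\ge4/(ac)$.

For $n_l\ge3$, let $\bar m$ and $\bar v$ be the averages of $1/j$ and $1/j^2$ over $a<j<c$. Multiplying the Beta$(a,n_l)$ density by $y/(1-y)^2$ gives $ac/\{(n_l-1)(n_l-2)\}$ times the Beta$(a+1,n_l-2)$ density. When $e^{-W}$ has the latter law, $W$ is distributed as $\sum_{a<j<c}E_j/j$. Therefore

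$$\frac{I_l}{ac}=\frac1{ac}+\bar v+(n_l-2)\bar m^2.\tag{4.2}$$

Averaging $(1/j-1/a)(1/j-1/c)\le0$ gives $1/(ac)+\bar v\le(1/a+1/c)\bar m$. So (4.2) is at most $\bar m\,m_l$. Convexity of $1/j$ gives $\bar m\le(1/a+1/c)/2$, that is, $\bar m\le m_l/n_l$. This proves the first inequality.

Next, the formulas

$$a\zeta_a=\int_0^\infty e^{-u}\frac{u/a}{1-e^{-u/a}}\,\mathrm du,\qquad a\zeta_{a+1}=\int_0^\infty e^{-u}\frac{u/a}{e^{u/a}-1}\,\mathrm du$$

show that $a\zeta_a$ decreases and $a\zeta_{a+1}$ increases. Hence $c\zeta_{c+1}\ge(a-1)\zeta_a$, and $v_l=\zeta_a-\zeta_{c+1}\le n_l\zeta_a/c$. This is the second inequality.

Finally, $\zeta_a<\sum_{j\ge a}(j^2-\frac14)^{-1}=(a-\frac12)^{-1}$. Also $cm_l\le n_l(1+m_l)$, since $c\le j+n_l$ for $j\in H_l$. Thus

$$I_l-\frac{m_l^2}{v_l}\le\frac{cm_l^2}{n_l}\Big(a-\frac1{\zeta_a}\Big)\le\frac{m_l(1+m_l)}2.\qquad\square$$

**Proof of Theorem 4.1.** Put $I=\sum_lI_l$ and $\Lambda_\lambda=\lambda^kf(\lambda D/\sigma)/f(D/\sigma)$. For $\lambda>1$ and almost every $x$, Lemma 3.2(ii) and the Cauchy–Schwarz inequality give

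$$\sigma^2(1-1/\lambda)^2\le\operatorname{Var}_\sigma\delta(x,D)\;E_\sigma(\Lambda_\lambda-1)^2 .$$

By (2.1) and (2.2), $|\partial_\lambda\Lambda_\lambda|\le\mathrm{const}\,(1+R/\sigma)$ for $1\le\lambda\le2$. Divide by $(\lambda-1)^2$ and let $\lambda\downarrow1$ to obtain $\operatorname{Var}_\sigma\delta(x,D)\ge\sigma^2/I$. Since $B$ and $D$ are independent, $\operatorname{Var}\delta\ge\sigma^2/I$.

It remains to bound $I/K$. If $n_l=1$ then $I_l=m_l^2/v_l=1$, and otherwise $\min H_l\ge j_*$. Lemma 4.2 therefore gives $I/K\le j_*\zeta_{j_*}\le\zeta_1=\pi^2/6$. Since $\sum_{l=1}^km_l\le1+\ln j_k$, it also gives $I-K\le(2+\ln j_k)^2/2$. Finally $K\ge k$, because $m_l^2\ge v_l$. □

**Remark 4.3.** The efficiency of the BLUE thus tends to one whenever $j_*\to\infty$ or $k/(\ln j_k)^2\to\infty$, however the ranks are arranged. For $J=\{a,c+1\}$ and $c\to\infty$, (4.2) gives $I\sim a(\ln c)^2$, while $K\sim(\ln c)^2/\zeta_a$. So the constants $j_*\zeta_{j_*}$ and $\pi^2/6$ are best possible in the comparison with the information bound $\sigma^2/I$. We do not claim that an unbiased estimator attains that bound.

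## 5. Other heavy tailed models

In this section, we show that the Pareto assumption is necessary for exact optimality. Let $Z$ in (1.1) have a known distribution function $G$ with density $g$, and write $\bar G=1-G$. We assume the following condition.

**(S)** For some $A\in[-\infty,\infty)$, the density $g$ is positive and twice continuously differentiable on $(A,\infty)$, and vanishes elsewhere. Both $g'$ and $g''$ are integrable on $(A,\infty)$, and $Ee^{\varepsilon|Z|}<\infty$ for some $\varepsilon>0$.

Under (S), $g$ and $g'$ are bounded on $(A,\infty)$, and $g(y)\to0$ as $y\to\infty$. A jump at $A$ is allowed. The condition holds for the Pareto, Fréchet, log-logistic and lognormal models, and for the Burr model with known second shape parameter.

**Theorem 5.1.** *Assume* (S). *Suppose that either*

(i) *$J=\{1,\dots,r\}$ with $3\le r<n$, or*

(ii) *$J$ has at least five elements and does not contain both $1$ and $n$.*

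*Then $\sigma$ has a UMVUE if and only if $G$ is a shifted exponential distribution and $J$ is a run.*

The proof uses three lemmas. In the first two we assume the hypotheses of the theorem, take $\sigma=1$, and write

$$a=j_0,\qquad b=j_k,\qquad q_l=n_l-1,\qquad t_l=j_{l-1}-a+1+q_l/2 .$$

Note that $t_1<\dots<t_k$.

**Lemma 5.2.** *The density of $D$ is proportional to $p(d)\prod_ld_l^{q_l}$, where $p$ is positive, bounded and $C^2$ on $[0,\infty)^k$. There are constants $(\kappa,\beta)\ne(0,0)$ such that $\partial_lp(0)=\kappa t_l-\beta$. If $k\ge3$, there are constants $h_1>0$ and $h_2,h_3,h_4$ such that, for $l\le l'$,*

$$\partial_l\partial_{l'}p(0)=h_1t_lt_{l'}+h_2t_l+h_3(t_l+t_{l'})+h_4+1_{\{l=l'\}}\frac{q_l(h_1-2h_2)}{12}.\tag{5.1}$$

**Proof.** On their ordered cone, the differences $u_j=Y_j-Y_b$, $a\le j<b$, have density proportional to

$$P(u)=\int_A^\infty G(y)^{n-b}g(y)\,\bar G(y+u_a)^{a-1}\prod_{j=a}^{b-1}g(y+u_j)\,\mathrm dy.\tag{5.2}$$

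This formula defines a positive bounded function on $[0,\infty)^N$, symmetric in $u_{a+1},\dots,u_{b-1}$. It is $C^2$ by (S), dominated convergence, and the continuity of translation in $L^1$ applied to $g''$.

Let $\epsilon_{jl}=1$ for $j\le j_{l-1}$ and $\epsilon_{jl}=0$ for $j\ge j_l$. Let the remaining $\epsilon_{jl}$ be independent and uniform on $(0,1)$. Integrating out the unobserved order statistics, and using the symmetry of $P$, gives the stated density with

$$p(d)=E\,P(u(d)),\qquad u_j(d)=\sum_l\epsilon_{jl}d_l .$$

Write $S=\sum_ju_j$. The differential of $P$ at $0$ is $\kappa S-\beta u_a$, where

$$\kappa=\int_A^\infty G^{n-b}\bar G^{a-1}g^Ng',\qquad \beta=(a-1)\int_A^\infty G^{n-b}\bar G^{a-2}g^{N+2},$$

with $\beta=0$ if $a=1$. If $a>1$ then $\beta>0$. If $a=1$ then $b<n$, and integration by parts gives

$$\kappa=-\frac{n-b}b\int_A^\infty G^{n-b-1}g^{b+1}<0 .$$

At $u=u(d)$ we have $u_a=\sum_ld_l$ and $ES=\sum_lt_ld_l$. This gives the gradient of $p$.

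By symmetry, the Hessian form of $P$ at $0$ can be written as

$$h_1S^2+h_2\sum_ju_j^2+2h_3u_aS+h_4u_a^2,\qquad h_1=\int_A^\infty G^{n-b}\bar G^{a-1}g^{N-1}(g')^2>0 .$$

Take its expectation at $u=u(d)$. We have $\operatorname{Var}S=\sum_lq_ld_l^2/12$. Also $\sum_jE\epsilon_{jl}\epsilon_{jl'}$ equals $t_l$ for $l<l'$, and $t_l-q_l/6$ for $l=l'$. This gives (5.1). □

The independence step in the next proof is the moment argument of Kagan and Malinovsky (2013), which they trace to C. R. Rao.

**Lemma 5.3.** *Let $L(d)=\sum_l(\kappa t_l-\beta)d_l$. If $\sigma$ has a UMVUE, then $p$ is a $C^2$ function of $L$ on $[0,\infty)^k$.*

**Proof.** By Lemma 3.3 the UMVUE is $T=R\,\tau(\Theta)$. The law of $\Theta$ is free of the parameters, so every bounded $\eta(\Theta)$ with mean zero is a null estimator. Hence $E(T|\Theta)=1$, that is, $\tau(\Theta)=1/E(R|\Theta)$.

Given $\Theta=w$, the density of $R$ is proportional to $\rho^{N-1}p(\rho w)$. Since $p$ is positive and continuous, $P(R>1\,|\,\Theta=w)$ is bounded away from zero. Thus $\tau$ is bounded, and by (S) the variable $T$ has an exponential moment.

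If $T^m\eta(\Theta)$ is null, the covariance criterion shows that $T^{m+1}\eta(\Theta)$ is null. Therefore $ET^m\eta(\Theta)=0$ for all $m\ge0$. A finite signed measure with an exponential moment and vanishing moments is zero, so $T$ is independent of $\Theta$.

The conditional density of $T$ given $\Theta=w$ is $c(w)t^{N-1}p(tw/\tau(w))$, and it is the same for almost all $w$. Letting $t\downarrow0$ shows that $c(w)$ is a.e. constant. So there is a $C^2$ function $\phi$ on $[0,\infty)$ such that, for almost all $w$,

$$p(\rho w)=\phi(\rho\,\tau(w))\qquad\text{for all }\rho\ge0 .$$

Differentiating at $\rho=0$ gives $L(w)=\phi'(0)\tau(w)$. As $k\ge2$ and the $t_l$ are distinct, $L\not\equiv0$, and hence $\phi'(0)\ne0$. Thus $p=\phi(L/\phi'(0))$ on a dense set, and by continuity everywhere. □

**Lemma 5.4.** *Let $g$ and $W$ be positive and continuous on $(A,\infty)$, with $g$ bounded and $W$ integrable. Suppose that, for some function $\Phi$,*

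$$\int_A^\infty W(y)g(y+s)g(y+t)\,\mathrm dy=\Phi(s+t),\qquad 0<s,t<1 .\tag{5.3}$$

*Then $g(y)=ce^{-\xi_0y}$ on $(A,\infty)$ for some constants $c$ and $\xi_0$.*

**Proof.** The function $\Phi$ is continuous on $(0,2)$, and the kernel $\Phi(s+t)$ is positive semidefinite. The Bernstein–Widder theorem (see Akhiezer, 1965, Chapter 5) states that such a function has the form $\Phi(u)=\int e^{-u\xi}\,\nu(\mathrm d\xi)$ for a positive measure $\nu$ on $\mathbb R$. We show that $\nu$ is a point mass.

By uniqueness of bilateral Laplace transforms, the functions $e_s(\xi)=e^{-s\xi}$, $0<s<1$, span a dense subspace of $L^2(\nu)$. By (5.3), the map $e_s\mapsto g(\cdot+s)$ extends to a linear isometry $V:L^2(\nu)\to L^2(W\mathrm dy)$. For each $\chi\in C_c(A,\infty)$, the Riesz theorem gives $\gamma_\chi\in L^2(\nu)$ with

$$\int\chi\,Vh\,\mathrm dy=\int h\,\gamma_\chi\,\mathrm d\nu\qquad\text{for all }h\in L^2(\nu).$$

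Let $0\le u<1$. Testing with $e_s$ for $0<s<1-u$ shows that $\gamma_{\chi(\cdot-u)}=e^{-u\xi}\gamma_\chi$. By iteration, this holds for all $u\ge0$.

Write $\hat\chi(\xi)=\int\chi(y)e^{-y\xi}\,\mathrm dy$. Let $\chi,\psi\in C_c(A,\infty)$ be supported to the right of some $y_0>A$. The function

$$y\mapsto(\chi*\psi)(y+y_0)=\int_0^\infty\chi(y-u)\,\psi(y_0+u)\,\mathrm du$$

is an integral of right shifts of $\chi$, so its representer is $e^{y_0\xi}\hat\psi\,\gamma_\chi$. This function is symmetric in $\chi$ and $\psi$, and therefore $\hat\psi\gamma_\chi=\hat\chi\gamma_\psi$. Fix a nonzero $\psi\ge0$ and set $\gamma=\gamma_\psi/\hat\psi$. Then $\gamma_\chi=\hat\chi\gamma$ for every $\chi$. By Fubini's theorem, every bounded $h$ with bounded support satisfies

$$Vh(y)=\int e^{-y\xi}h(\xi)\gamma(\xi)\,\nu(\mathrm d\xi)\qquad\text{for a.e. }y>A.\tag{5.4}$$

Since $V$ is injective, (5.4) shows that $\gamma\ne0$ $\nu$-a.e. Suppose two disjoint bounded sets $S_1,S_2$ had positive $\nu$-measure. The functions $1_{S_i}\operatorname{sgn}\gamma$ would be orthogonal, while by (5.4) both images under $V$ would be strictly positive. This is impossible for an isometry.

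Hence $\nu$ is concentrated at one point $\xi_0$. It follows that $e^{s\xi_0}g(y+s)$ does not depend on $s\in(0,1)$, for any $y>A$, which proves the lemma. □

**Proof of Theorem 5.1.** Sufficiency follows from Theorem 3.1. Suppose now that $\sigma$ has a UMVUE.

We first show that $J$ is a run. Only case (ii) needs proof, and there $k\ge4$. By Lemma 5.3, the Hessian form of $p$ at $0$ is a multiple of $L^2$. By (5.1), there are constants $x,y,z$ such that

$$h_2t_l+1_{\{l=l'\}}\frac{q_l(h_1-2h_2)}{12}=x\,t_lt_{l'}+y(t_l+t_{l'})+z,\qquad l\le l'.$$

Subtracting the entries $(1,3)$ and $(1,4)$ gives $xt_1+y=0$. The entries $(2,3)$ and $(2,4)$ give $xt_2+y=0$. Hence $x=y=0$. Then $h_2t_1=z=h_2t_2$, so $h_2=z=0$. The diagonal entries now read $q_lh_1=0$. Since $h_1>0$, every $q_l$ is zero and $J$ is a run.

Lemma 5.3 now says that, on the closed ordered cone, $P(u)$ in (5.2) is a function of $\kappa S-\beta u_a$. Let $1>s\ge t>0$. If $a=1$, then $\beta=0$ and we take $u=(s,t,0,\dots,0)$. If $a>1$, we are in case (ii) and take $u=(1,s,t,0,\dots,0)$. In both cases $P(u)$ depends only on $s+t$, and it has the form of the left side of (5.3) with $W$ positive, continuous and integrable. That expression is symmetric in $s$ and $t$, so the restriction $s\ge t$ can be dropped.

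By Lemma 5.4, $g(y)=ce^{-\xi_0y}$ on $(A,\infty)$. Since $g$ is a density, $A>-\infty$ and $\xi_0>0$. □

**Corollary 5.5.** *Assume* (S) *and let $3\le r<n$. If $\sigma$ has a UMVUE based on the $r$ largest order statistics, then the data are Pareto and that UMVUE is a constant multiple of Hill's estimator. In particular, there is none in the Fréchet or log-logistic model.*

**Proof.** Combine Theorems 5.1 and 3.1 with the uniqueness of a UMVUE. □

**Remark 5.6.** Some restrictions of the kind made in Theorem 5.1 are unavoidable. A complete lognormal sample admits a UMVUE of $\sigma$, so $r<n$ is needed. If $-Z$ is exponential, Theorem 3.1 gives a UMVUE after reflection, so the support must be unbounded above. For non-Pareto models, we leave open the sets of ranks not covered by (i) or (ii).

## References

Aban, I.B., Meerschaert, M.M., 2004. Generalized least-squares estimators for the thickness of heavy tails. J. Statist. Plann. Inference 119, 341–352.

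Akhiezer, N.I., 1965. The Classical Moment Problem and Some Related Questions in Analysis. Hafner, New York.

Balasubramanian, K., Balakrishnan, N., 1992. Estimation for one- and two-parameter exponential distributions under multiple type-II censoring. Statist. Papers 33, 203–216.

Bhattacharya, S., Kallitsis, M., Stoev, S., 2017. Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088.

Bondesson, L., 1975. Uniformly minimum variance estimation in location parameter families. Ann. Statist. 3, 637–660.

Hill, B., 1975. A simple general approach to inference about the tail of a distribution. Ann. Statist. 3, 1163–1174.

Kagan, A.M., Malinovsky, Y., 2013. On the Nile problem by Sir Ronald Fisher. arXiv:1302.0924.

Kagan, A.M., Palamodov, V.P., 1967. Incomplete exponential families and minimum variance unbiased estimators, I. Theory Probab. Appl. 12, 36–46.

Kulldorff, G., 1963. Estimation of one or two parameters of the exponential distribution on the basis of suitably chosen order statistics. Ann. Math. Statist. 34, 1419–1431.

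Lehmann, E.L., Casella, G., 1998. Theory of Point Estimation, 2nd Edition. Springer, New York.

Park, S., 1996. Fisher information in order statistics. J. Amer. Statist. Assoc. 91, 385–390.

Pitman, E.J.G., 1939. The estimation of the location and scale parameters of a continuous population of any given form. Biometrika 30, 391–421.

Rényi, A., 1953. On the theory of order statistics. Acta Math. Acad. Sci. Hungar. 4, 191–231.

Wijsman, R.A., 1958. Incomplete sufficient statistics and similar tests. Ann. Math. Statist. 29, 1028–1045.
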